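# Shell packings: polynomial-time Steiner tree reductions that dominate all terminal-regions bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The terminal-regions tests of Rehfeldt and Koch delete vertices and edges from an instance of the Steiner tree problem in graphs by means of a lower bound. The bound depends on a decomposition of the graph, and choosing the best decomposition is NP-hard. This article shows that the choice can be avoided. One linear program of polynomial size per test gives a bound that is, at every vertex or edge, at least as strong as the bound of every decomposition. It also dominates the spanning tree bound of Polzin and Vahdati Daneshmand, and it can exceed the better of the two by a factor arbitrarily close to 2. For fixed $\varepsilon>0$, a Monte Carlo algorithm attains a $1-\varepsilon$ fraction of the new bound in near-linear time. For the decomposition problem itself we give a $2/3$-approximation, and show that any better constant would approximate vertex cover within a factor below 2. The results on terminal regions carry over to the prize-collecting problem.

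## 1 Introduction

Exact solvers for the *Steiner tree problem in graphs* (SPG) depend heavily on reduction techniques. A *bound-based* technique deletes a vertex or an edge when a lower bound on the solutions that use it exceeds a known upper bound. Polzin and Vahdati Daneshmand [12] obtained two such bounds from the Voronoi regions of the terminals, one from their radii and one from a spanning tree on the regions. Rehfeldt and Koch [13, Propositions 1–3] strengthened the radius bound by admitting arbitrary *terminal-regions decompositions*. They proved that finding a best decomposition is NP-hard [13, Proposition 4], and therefore compute one heuristically. In [14] they transferred these results to the *prize-collecting Steiner tree problem* (PCSTP).

This article improves both the bounds and the hardness result.

- The main result is a bound, computable in polynomial time, that dominates the best decomposition and the spanning tree bound (Propositions 3 and 4). It can be almost twice as large as both (Proposition 5).
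- A randomized algorithm approximates this bound within $1-\varepsilon$ in near-linear time, for fixed $\varepsilon$ (Proposition 8).
- The best decomposition can be approximated within $2/3$. Given the hardness of vertex cover proved in the recent preprint [10], every better constant is NP-hard (Corollary 10).

The new bound packs weighted sets around the terminals. This general idea comes from dual ascent [15] and moat growing [5], and counting the sets level by level resembles the value of a merge plan in [11]. What is new here is a packing that contains all decompositions as special cases, and whose value can still be added to the distances from the tested vertex to its nearest terminals. Eppstein [4] maximizes a sum of radii in polynomial time, but under the stronger requirement that any two radii add up to at most the distance between their centers.

### 1.1 Notation

Let $G=(V,E)$ be a connected, undirected graph with costs $c:E\to\mathbb Q_{>0}$ and terminals $T\subseteq V$. Set $n:=|V|$, $m:=|E|$ and $s:=|T|\ge2$. A subgraph $S$ has vertices $V_S$, edges $E_S$ and cost $c(S)$. A *Steiner tree* is a tree $S\subseteq G$ with $T\subseteq V_S$. The length of an interval $I$ is $|I|$.

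We write $d$ for the shortest-path distance, and $\underline d$ for the distance along paths with no terminal in their interior. Set $h(v):=\min_{t\in T}d(v,t)$. Throughout, $k$ is an integer with $1\le k<s$. For $v\in V\setminus T$, let $D_k(v)$ be the sum of the $k$ smallest values $\underline d(v,t)$, $t\in T$.

A *terminal-regions decomposition* $H$ partitions $V$ into connected regions $H_t$, $t\in T$, with $H_t\cap T=\{t\}$. Its radii are $r_H(t):=\min\{d(t,v)\mid v\notin H_t\}$. For $0\le\alpha<s$, let $R_\alpha(H)$ be the sum of the $s-\alpha$ smallest radii, and let $R^*_\alpha:=\max_H R_\alpha(H)$. The vertex bounds of [13] are

$$D_k(v)+R_k(H),\qquad k=2,3, \tag{1}$$

and the edge bound also uses the term $R_2(H)$.

Fix a *Voronoi decomposition* $H^V$, in which every vertex $v$ lies in the region of a nearest terminal $base(v)$. For $e=\{v,w\}\in E$ set

$$c'(e):=c(e)+\min\{h(v),h(w)\}.$$

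Let $G'$ be the multigraph on $T$ that has an edge $\{base(v),base(w)\}$ of weight $c'(e)$ for each $e=\{v,w\}$ between different regions. Let $M_k$ be the weight of a minimum spanning tree of $G'$ without its $k-1$ heaviest edges. The spanning tree test of [12] uses $M_2$ in place of the sum of radii.

## 2 Bound-based preprocessing for Steiner tree problems in graphs

The term $R_k(H)$ in (1) does not depend on $v$. This section replaces it by a number that is at least $R_k^*$ and can nevertheless be computed efficiently.

### 2.1 Bounds from shell packings

Regard each edge as two opposite arcs. The *span* of an arc $(v,w)$ is the interval

$$I(v,w):=\big[\,h(v),\ h(v)+c(\{v,w\})\,\big).$$

For a *level* $a\ge0$, give the arc the length $c_a(v,w):=|I(v,w)\cap[a,\infty)|$. Let $d_a$ be the resulting directed distance. In particular, $d_0=d$.

A **shell** is a triple $\sigma=(t,a,b)$ with *center* $t\in T$ and $0\le a<b$. It has *width* $|\sigma|:=b-a$, it is *active* at the levels $\rho\in[a,b)$, and its vertex set is

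$$B(\sigma):=\{v\in V\mid d_a(t,v)<b-a\}.$$

This set always contains $t$, and $B(t,0,b)$ is the open ball of radius $b$ around $t$.

A **shell packing** $z$ assigns nonnegative weights to finitely many shells such that

$$load_z(v,\rho):=\sum_{\sigma\text{ active at }\rho,\ v\in B(\sigma)}z(\sigma)\ \le\ 1\qquad\text{for all }v\in V,\ \rho\ge0.$$

With $\lambda_z(\rho):=\max_{v\in V}load_z(v,\rho)$, define

$$\Lambda_k(z):=\sum_\sigma z(\sigma)|\sigma|-k\int_0^\infty\lambda_z(\rho)\,d\rho,\qquad \Lambda_k:=\sup_z\Lambda_k(z). \tag{2}$$

**Lemma 1.** *Let $(t,a,b)$ be a shell.*

1. *If a path $Q$ starts at $t$ and has an arc whose span has right end at least $b$, then $c_a(Q)\ge b-a$.*
2. *If $(t,a',b')$ is a shell with $a'\le a$ and $b'\le b$, then $B(t,a',b')\subseteq B(t,a,b)$.*

*Proof.* On a path that starts at $t$, the first span begins at $0$. Because $h(w)\le h(v)+c(\{v,w\})$, each further span begins no later than its predecessor ends. So the union of the spans is an interval $[0,x)$. This proves the first statement.

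For the second, let $Q$ start at $t$ and satisfy $c_{a'}(Q)<b'-a'$. We show $c_a(Q)<b-a$, which is clear if $c_a(Q)=0$. Otherwise some span reaches beyond $a$, so the spans cover $[a',a)$. Hence $c_a(Q)\le c_{a'}(Q)-(a-a')<b'-a\le b-a$. □

The key step is that a rooted tree can pay for its shells and still save the distance from its root to the nearest terminal, at the price of a single term $\int\lambda_z$.

**Lemma 2.** *Let $S\subseteq G$ be a tree with root $o$ that contains a terminal. Let $\delta$ be the distance in $S$ from $o$ to a nearest terminal. Then every shell packing $z$ satisfies*

$$\sum_{\sigma\text{ with center in }V_S}z(\sigma)|\sigma|\ \le\ c(S)-\delta+\int_0^\infty\lambda_z(\rho)\,d\rho. \tag{3}$$

*Proof.* Count each vertex as a descendant of itself. Deleting the vertices without a terminal descendant does not increase $c(S)$ and changes no other term of (3), so assume there are none.

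Let $h_S(w)$ be the distance in $S$ from $w$ to a nearest terminal descendant. Then $h_S(w)\ge h(w)$ and $h_S(o)=\delta$. For $w\ne o$, let $e_w$ be the edge from $w$ to its parent. Define

$$J_w:=[\,h_S(w),\ h_S(w)+c(e_w)\,)\quad\text{for }w\neq o,\qquad J_o:=[\delta,\infty).$$

Consider the path $t=w_0,w_1,\dots,w_q=o$ from a terminal $t\in V_S$ to the root. We have $h_S(w_0)=0$ and $h_S(w_{i+1})\le h_S(w_i)+c(e_{w_i})$. So each union $J_{w_0}\cup\dots\cup J_{w_i}$ is an interval that begins at $0$, and for $i=q$ it is $[0,\infty)$. Consequently $\nu(\rho):=|\{w\in V_S\mid\rho\in J_w\}|$ satisfies

$$\nu\ge1\qquad\text{and}\qquad\int_0^\infty(\nu(\rho)-1)\,d\rho=c(S)-\delta. \tag{4}$$

The equality holds because $\int_0^X\nu=c(S)+X-\delta$ for all large $X$.

Next we claim that each shell $\sigma=(t,a,b)$ with $t\in V_S$ satisfies

$$\sum_{w\in V_S\cap B(\sigma)}|J_w\cap[a,b)|\ \ge\ b-a. \tag{5}$$

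On the path from $t$ to $o$, let $j$ be the least index with $\sum_{i\le j}|J_{w_i}\cap[a,b)|\ge b-a$. It exists because these intervals cover $[0,\infty)$. It suffices to show $w_0,\dots,w_j\in B(\sigma)$, which is clear for $j=0$.

Let $j>0$. By minimality, the interval $J_{w_0}\cup\dots\cup J_{w_{j-1}}$ does not cover $[a,b)$, so it lies in $[0,b)$. For $i<j$, the interval $J_{w_i}$ is the span $I(w_i,w_{i+1})$ shifted to the right by $h_S(w_i)-h(w_i)\ge0$. Thus

$$\sum_{i<j}c_a(w_i,w_{i+1})\le\sum_{i<j}|J_{w_i}\cap[a,\infty)|=\sum_{i<j}|J_{w_i}\cap[a,b)|<b-a.$$

So $w_0,\dots,w_j\in B(\sigma)$, and (5) follows.

Multiply (5) by $z(\sigma)$ and sum over the shells. The left side of (3) is then at most

$$\sum_{w\in V_S}\int_{J_w}load_z(w,\rho)\,d\rho\ \le\ \int_0^\infty\nu\lambda_z\ =\ \int_0^\infty(\nu-1)\lambda_z+\int_0^\infty\lambda_z.$$

Now (4) and $\lambda_z\le1$ give (3). □

The reduction tests follow by splitting a Steiner tree into rooted trees.

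**Proposition 3.** *Let $S$ be a Steiner tree whose leaves are all terminals, for instance a minimum Steiner tree.*

1. *If $v\in V_S\setminus T$ has degree at least $k$ in $S$, then*
$$c(S)\ge D_k(v)+\Lambda_k. \tag{6}$$
2. *If $s\ge3$ and $\{v,w\}\in E_S$, then*
$$c(S)\ge c(\{v,w\})+\min_{t,t'\in T,\ t\ne t'}\big(\underline d(v,t)+\underline d(w,t')\big)+\Lambda_2. \tag{7}$$

*Proof.* Let $S_1,\dots,S_k$ be rooted trees, each containing a terminal, that together contain $T$. Let $\delta_i$ be the distance in $S_i$ from the root to a nearest terminal. Summing (3) over the trees and taking the supremum over $z$ gives

$$\sum_{i=1}^kc(S_i)\ \ge\ \sum_{i=1}^k\delta_i+\Lambda_k. \tag{8}$$

For (6), distribute the branches of $S$ at $v$ among $k$ nonempty groups. Each group forms a tree $S_i$ with root $v$, and it contains a leaf of $S$ and hence a terminal. The paths that define $\delta_1,\dots,\delta_k$ end in distinct terminals and have no terminal in their interior. So $\sum_i\delta_i\ge D_k(v)$.

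For (7), remove $\{v,w\}$ from $S$. Apply (8) in the same way to the two remaining trees, rooted at $v$ and $w$. □

With $k=2$, inequality (6) applies to every non-terminal of $S$. So $v$ can be deleted if the bound exceeds the cost of a known Steiner tree, and (7) deletes edges likewise. With $k=3$, inequality (6) can show that $v$ has degree at most two in every minimum Steiner tree, which permits pseudo-elimination [3]. These are the three tests of [13], with $\Lambda_k$ in place of $R_k(H)$. Any lower estimate of $\Lambda_k$ may be used in them.

### 2.2 From terminal regions to shell packings

Let $L=\{0=a_0<a_1<\dots<a_q\}$ be a finite set of levels. Let $\Lambda_k(L)$ be the best value of a packing that uses only shells $(t,a,b)$ with $a,b\in L$. It is the optimum of the linear program

$$\begin{aligned}\max\quad&\sum_\sigma z(\sigma)|\sigma|-k\sum_{i=1}^q(a_i-a_{i-1})\lambda_i\\ \text{s.t.}\quad&load_z(v,a_{i-1})\le\lambda_i\le1\qquad(v\in V,\ 1\le i\le q),\\&z\ge0.\end{aligned} \tag{9}$$

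This program has $O(sq^2)$ variables and $O(nq)$ constraints besides nonnegativity. Set

$$L_0:=\{d(t,v)\mid t\in T,\ v\in V\}\cup\{c'(e)\mid e\in E\}.$$

**Proposition 4.** *The number $\Lambda_k(L_0)$ can be computed in polynomial time, and*

$$\max\{R_k^*,M_k\}\ \le\ \Lambda_k(L_0)\ \le\ \Lambda_k\ \le\ 2M_k.$$

*Proof.* Since $|L_0|\le sn+m$, program (9) has polynomial size. Its coefficients come from shortest-path computations. The middle inequality holds by definition.

First, let $H$ be any decomposition and let $\theta$ be its $(k+1)$-th largest radius. Give weight 1 to the shells $(t,0,\min\{r_H(t),\theta\})$, $t\in T$. Their levels lie in $L_0$. Their vertex sets lie in the respective regions $H_t$ and are thus disjoint. The function $\lambda_z$ equals 1 on $[0,\theta)$ and 0 elsewhere. Hence

$$\Lambda_k(z)=\sum_{t\in T}\min\{r_H(t),\theta\}-k\theta=R_k(H).$$

Second, let $y_1\le\dots\le y_{s-1}$ be the edge weights of a minimum spanning tree of $G'$, and let $y_0:=0$. Consider each $i\le s-k$ with $y_{i-1}<y_i$. The edges of $G'$ lighter than $y_i$ divide $T$ into exactly $s-i+1$ components. Choose one terminal $t$ in each component and give weight 1 to $(t,y_{i-1},y_i)$.

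A path from $t$ that leaves the Voronoi regions of its component uses an edge $e$ with $c'(e)\ge y_i$. In either direction, the span of $e$ has right end at least $y_i$. By Lemma 1, the set $B(t,y_{i-1},y_i)$ stays within the regions of the component. So the shells active at any one level have disjoint vertex sets, and

$$\Lambda_k(z)=\sum_{i=1}^{s-k}(s-i+1-k)(y_i-y_{i-1})=\sum_{i=1}^{s-k}y_i=M_k.$$

Finally, the $s-k$ lightest edges of the spanning tree form a forest on $T$ with $k$ components. If a forest edge arises from $e=\{v,w\}$, its ends are joined in $G$ by a walk of length $h(v)+c(e)+h(w)$. This is at most $2c'(e)$, because $|h(v)-h(w)|\le c(e)$. So $T$ is covered by $k$ trees of total cost at most $2M_k$, and (8) gives $\Lambda_k\le2M_k$. □

Hence every reduction that the tests of [13] can make with any decomposition is found in polynomial time. This remains true if those tests may choose a different decomposition for each vertex and edge. Moreover, the factor 2 left open by Proposition 4 is attained in the limit.

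**Proposition 5.** *For every fixed $k$ there is a sequence of instances on which $\Lambda_k(L_0)/\max\{R_k^*,M_k\}\to2$ and $\Lambda_k(L_0)/R_k^*\to\infty$. On these instances, the ratio of $\Lambda_k(L_0)$ to the cost of a minimum Steiner tree tends to 1.*

*Proof.* Take a terminal $t_0$. For $i=1,\dots,q$, add a path $t_0,w_i,t_i,t_i'$ with edge costs $1,1,1/q$, where $t_i$ and $t_i'$ are terminals and $w_i$ is not. The only Steiner tree costs $2q+1$.

In every decomposition, all radii except that of $t_0$ are at most $1/q$, so $R_k^*\le2$. Each path contributes $1+1/q$ to the spanning tree of $G'$, so $M_k\le q+1$. The shells $(t_i,0,2)$ have the disjoint vertex sets $\{w_i,t_i,t_i'\}$, so $\Lambda_k(L_0)\ge2q-2k$. Together with $\Lambda_k(L_0)\le 2M_k$, this gives all three limits as $q\to\infty$. □

A small instance shows how fractional weights are used. Take the complete graph on ten terminals, subdivide each edge once, and give all resulting edges cost 1. Add a non-terminal $v$ joined to two terminals by edges of cost 4. The optimum is 18 and $D_2(v)=8$. In any decomposition at most one radius equals 2 and the others equal 1. Thus $R_2^*=8$, and also $M_2=8$, so both earlier bounds for $v$ are at most 16. Now give weight $1/2$ to all shells $(t,0,1)$ and $(t,0,2)$. This is a packing of value $15-4=11$. The bound (6) is therefore at least 19, and $v$ can be deleted.

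### 2.3 Packing shells in near-linear time

Program (9) is large, and the vertex sets of $s$ shells alone can have total size of order $sn$. This section approximates $\Lambda_k$ without listing these sets. Running times count real arithmetic operations, including exponentials, logarithms and biased coin flips, at unit cost. An estimate of $W\ge 0$ has *accuracy* $\xi$ if it lies in $[e^{-\xi}W,e^{\xi}W]$.

Two known techniques are needed, and we prove them in the form used here. The first is a variant of Cohen's size estimation [2].

**Lemma 6.** *Consider a digraph on $n$ vertices with nonnegative arc lengths, a radius $r>0$, and vertex weights $\omega(u)\in\{0\}\cup[\omega_0,\omega_1]$, where $\omega_0>0$. Let $\Delta:=\log_2(2n\omega_1/\omega_0)$ and $\xi,\varphi\in(0,1/2)$. With $O(\xi^{-2}\Delta\log(n\Delta/\varphi))$ runs of Dijkstra's algorithm one can estimate all sums*

$$W(v):=\sum_{u:\ dist(u,v)<r}\omega(u)$$

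*with accuracy $\xi$, with failure probability at most $\varphi$.*

*Proof.* Let $\kappa$ be a power of two in $[1/(2n\omega_1),1/\omega_0]$. Sample each vertex $u$ independently with probability $1-e^{-\kappa\omega(u)}$. One run of Dijkstra's algorithm from the sampled set finds all $v$ at distance at least $r$ from it. For a given $v$, this event has probability $e^{-\kappa W(v)}$.

Repeat the experiment $O(\xi^{-2}\log(n\Delta/\varphi))$ times for each $\kappa$. By Hoeffding's inequality, with probability at least $1-\varphi$ all observed frequencies are within $\xi/100$ of their expectations.

If $W(v)=0$, all frequencies for $v$ equal 1, and we return 0. Otherwise some $\kappa$ satisfies $\kappa W(v)\in[1/2,1]$, and its frequency lies in $[1/3,2/3]$. Take any $\kappa$ whose frequency $f$ lies in this interval, and return $-\ln(f)/\kappa$. This has accuracy $\xi$, because the derivative of $\ln(-\ln f)$ is at most 4 in absolute value on $[0.32,0.68]$. □

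The second is the multiplicative-weights method for packing programs of Luby and Nisan [8] and Young [16], run with inexact products.

**Lemma 7.** *Let $A$ be a 0/1 matrix with no zero column and at most $N\ge2$ rows and columns. Let $g>0$ and $P:=\max\{g^Tx\mid Ax\le\mathbf 1,\ x\ge0\}$. Let $0<\eta\le1/10$ and $K:=\lceil\eta^{-1}\ln(eN)\rceil$. A feasible solution of value at least $(1-12\eta)P$ can be found in $O(K^2\eta^{-2}\log(NK))$ iterations. Each iteration takes $O(N)$ operations, one product with $A$ and one with $A^T$. The products are needed only with accuracy $\eta/(4K)$, and only for vectors with entries in $[1/N,e^K]$.*

*Proof.* Start with $x_j=1/N$ for all $j$. For the current $x$ define

$$y_i:=e^{(Ax)_i},\qquad Y:=\sum_iy_i,\qquad\pi_j:=(A^Ty)_j/g_j,\qquad\pi:=\min_j\pi_j.$$

We maintain $(Ax)_i\le K+1$ for all $i$, so the first product gives $Ax$ with additive error at most $\eta$. If some estimated entry is at least $K$, return $x/(K+1)$. Otherwise, the second product, applied to the estimate of $y$, gives estimates $\tilde\pi_j$ of accuracy $2\eta$. Multiply $x_j$ by $1+\eta/(2K)$ for each $j$ with $\tilde\pi_j\le e^{5\eta}\min_l\tilde\pi_l$, and repeat.

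Every column with $\pi_j\le e^\eta\pi$ is increased, and every increased column has $\pi_j\le e^{9\eta}\pi$. Before an update, each entry of $Ax$ is below $K+\eta$. It thus grows by at most $\eta$, which preserves the invariant.

*Value.* An optimal $x^*$ satisfies $\pi P\le y^TAx^*\le Y$. So an increment $x'$ of $x$ raises $Y$ by at most

$$e^\eta y^TAx'\le e^{10\eta}\pi\,g^Tx'\le e^{10\eta}Y\,g^Tx'/P.$$

Initially $\ln Y\le\ln(eN)\le\eta K$, and at termination $\ln Y\ge K-\eta$. Hence $K-\eta\le\eta K+e^{10\eta}g^Tx/P$. The returned vector therefore has value at least

$$e^{-10\eta}\Big(1-\eta-\frac1{K+1}\Big)P\ge(1-12\eta)P.$$

*Iterations.* All $\pi_j$ are nondecreasing, and $\pi$ grows by a factor of at most $e^{K+1}$ overall. Divide the iterations into $O(K/\eta)$ consecutive blocks, in each of which $\pi$ grows by a factor of at most $e^\eta$. A column that attains $\pi$ in the last iteration of a block is increased in every update of that block. Since $1/N\le x_j\le K+1$, a block has $O(K\eta^{-1}\log(NK))$ iterations. □

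It remains to show that few levels suffice, and that the negative term in (2) does not spoil the approximation.

**Proposition 8.** *Let $0<\varepsilon<1$. There is a randomized algorithm with running time $m\,(k\varepsilon^{-1}\log n)^{O(1)}$ that, with probability at least $1-1/n$, returns a shell packing $z$ and a number $\Lambda$ with*

$$(1-\varepsilon)\Lambda_k\le\Lambda\le\Lambda_k(z).$$

*Proof.* Set $\eta:=\varepsilon/(40k)$.

*The top level.* Choose terminals in farthest-first order, as in [6]: $t_1$ is arbitrary, and $t_{i+1}$ maximizes the distance to $\{t_1,\dots,t_i\}$. Let $\Theta>0$ be this distance for $t_{k+1}$. Every terminal is within distance $\Theta$ of $\{t_1,\dots,t_k\}$, and $t_1,\dots,t_{k+1}$ have pairwise distance at least $\Theta$. The $k+1$ shells $(t_i,0,\Theta/2)$ therefore have disjoint vertex sets. With weight 1 they form a packing of value $\Theta/2$, so

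$$\Theta\le2\Lambda_k. \tag{10}$$

For a packing $z$, let $\mu_z(\rho)$ be the total weight of the shells active at $\rho$. Set $F_z:=\mu_z-k\lambda_z$, so that $\Lambda_k(z)=\int_0^\infty F_z$. Since each shell contains its center, $F_z\le s$.

A shell $(t,a,b)$ active at some $\rho\ge\Theta$ has $b>\Theta$. By Lemma 1 its vertex set contains $B(t,0,b)$, and hence one of $t_1,\dots,t_k$. So $F_z(\rho)\le0$ for $\rho\ge\Theta$.

*Few levels.* Let $q$ be the least integer with $(1+\eta)^{-q}\le\eta/s$, so $q=O(\eta^{-1}\log(s/\eta))$. Define

$$y_i:=\Theta(1+\eta)^{i-q-1}\quad(0\le i\le q+1),\qquad a_i:=y_i-y_0\quad(0\le i\le q),$$

and $L:=\{a_0,\dots,a_q\}$. We claim that

$$\Lambda_k(L)\ge(1-3\eta)\Lambda_k. \tag{11}$$

Let $z$ be any packing. For $i=1,\dots,q$, let $\rho_i$ maximize the step function $F_z$ on $[y_i,y_{i+1})$. Discard the shells that are active at none of these points. If $(t,a,b)$ is active at exactly $\rho_i,\dots,\rho_j$, move its weight to $(t,a_{i-1},a_j)$. Call the result $z'$.

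Here $a_j\le\rho_j<b$. Also $a_{i-1}\le a$, because either $a_{i-1}=0$ or $a_{i-1}\le\rho_{i-1}<a$. By Lemma 1, no vertex set has grown. Moreover, for each $i$ the shells of $z'$ active on $[a_{i-1},a_i)$ are exactly the images of the shells of $z$ active at $\rho_i$. So $z'$ is a packing, and $F_{z'}\ge F_z(\rho_i)$ on $[a_{i-1},a_i)$. Since $a_i-a_{i-1}=(y_{i+1}-y_i)/(1+\eta)$ and $sy_1\le\eta\Theta$, we obtain

$$\Lambda_k(z')\ \ge\ \frac1{1+\eta}\int_{y_1}^\Theta F_z\ \ge\ \frac{\Lambda_k(z)-\eta\Theta}{1+\eta}.$$

Taking the supremum over $z$ and using (10) proves (11).

*A packing program.* In (9), substitute $\lambda_i=1-\bar\lambda_i$. The constraints become $load_z(v,a_{i-1})+\bar\lambda_i\le1$ with $z,\bar\lambda\ge0$. After adding the constant $ka_q$, the objective becomes

$$\sum_\sigma z(\sigma)|\sigma|+k\sum_{i=1}^q(a_i-a_{i-1})\bar\lambda_i.$$

This program has the form required by Lemma 7, with $N=O(nq^2)$. By (10), its optimum satisfies $P=\Lambda_k(L)+ka_q\le(2k+1)\Lambda_k$.

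Let $(z,\bar\lambda)$ be the solution from Lemma 7, and let $\Lambda$ be its value minus $ka_q$. Then $z$ is a packing with $\Lambda_k(z)\ge\Lambda$. By (11),

$$\Lambda\ge\Lambda_k(L)-12\eta P\ge\big(1-3\eta-12(2k+1)\eta\big)\Lambda_k\ge(1-\varepsilon)\Lambda_k.$$

*The products.* The rows of the matrix are the pairs $(v,i)$. The columns of $\bar\lambda$ have $nq$ nonzero entries in total and are handled exactly. The other columns are handled separately for each of the $O(q^2)$ pairs $a<b$ in $L$.

- For the product with $A$, we need for each $v$ the sum of $z(t,a,b)$ over all $t$ with $d_a(t,v)<b-a$.
- For the product of $A^T$ with a vector $u$, we need for each $t$ the sum of $\omega(v):=\sum_{i:\,a\le a_{i-1}<b}u_{(v,i)}$ over all $v$ with $d_a(t,v)<b-a$.

Both are instances of Lemma 6 with lengths $c_a$ and $\Delta=O(K)$, the second on the reversed digraph. Adding nonnegative estimates preserves their accuracy.

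Use fresh random choices in each call, and let $1/\varphi$ be $n$ times a bound on the number of calls. Abort if the iteration bound of Lemma 7 is exceeded. All estimates are then accurate with probability at least $1-1/n$. In total there are $(k\varepsilon^{-1}\log n)^{O(1)}$ runs of Dijkstra's algorithm, and the remaining work obeys the same time bound. □

For constant $k$, the values $D_k(v)$ of all vertices can be computed in time $O(m+n\log n)$ [3]. So for fixed $\varepsilon$, all three tests can be evaluated on the whole graph in near-linear time. With high probability they are valid and use a term of at least $(1-\varepsilon)\max\{R_k^*,M_k\}$.

### 2.4 Approximating terminal-regions decompositions

One may ask how close to $R^*_\alpha$ one can get with an actual decomposition. This depends on the approximability of vertex cover. The second part of the next proposition uses essentially the construction of [13, Proposition 4].

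**Proposition 9.**

1. *Suppose that weighted vertex cover has a polynomial-time $\gamma$-approximation, $\gamma\ge1$. Then a decomposition $H$ with $R_\alpha(H)\ge\frac{\gamma}{2\gamma-1}R^*_\alpha$ can be found in polynomial time, even if $\alpha$ is part of the input.*
2. *Fix $\alpha\in\mathbb N_0$ and $0<\beta\le1$. Suppose that a decomposition with $R_\alpha(H)\ge\beta R_\alpha^*$ can be found in polynomial time on instances with edge costs 1 and 2. Then unweighted vertex cover has a polynomial-time $(4-3\beta)$-approximation.*

*Proof.* For the first part, let $u(t)$ be the distance from $t$ to a nearest other terminal. Every decomposition satisfies $r_H(t)\le u(t)$. If $v\notin H^V_t$, then $u(t)\le d(t,v)+d(v,base(v))\le2d(t,v)$. Hence $2r_{H^V}(t)\ge u(t)$.

Let $H^*$ be optimal and let $\theta$ be its $(\alpha+1)$-th largest radius. This is one of the numbers $d(t,v)$, so we can try all candidates and keep the best result.

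For each $t\in T$, list the distinct values of $\min\{d(t,v),u(t),\theta\}$, $v\in V$, as $0=b_0<b_1<\dots<b_j$. For $i=1,\dots,j$, create a node $(t,b_i)$ of weight $b_i-b_{i-1}$. Join nodes $(t,b)$ and $(t',b')$ if $t\ne t'$ and the balls $B(t,0,b)$ and $B(t',0,b')$ intersect.

This graph has total weight $W=\sum_t\min\{u(t),\theta\}$. The nodes $(t,b)$ with $b\le r_{H^*}(t)$ form an independent set of weight

$$X=\sum_t\min\{r_{H^*}(t),\theta\}=R_\alpha^*+\alpha\theta.$$

So the complement of a $\gamma$-approximate vertex cover is an independent set of weight $X'\ge\gamma X-(\gamma-1)W$.

Assign to each terminal $t$ the ball of its largest node in this independent set, or $\{t\}$ if it has none. These sets are connected. They are pairwise disjoint, by independence and because no ball contains a second terminal. Extend them to a decomposition $H$ by repeatedly adding an unassigned vertex to an adjacent region. Then $\sum_t\min\{r_H(t),\theta\}\ge X'$.

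For any numbers $r(t)$, the sum of the $s-\alpha$ smallest is at least $\sum_t\min\{r(t),\theta\}-\alpha\theta$. Applying this to $r_H$ and to $2r_{H^V}$ gives

$$\gamma R_\alpha^*\le(X'-\alpha\theta)+(\gamma-1)(W-\alpha\theta)\le R_\alpha(H)+2(\gamma-1)R_\alpha(H^V).$$

Thus the better of $H$ and $H^V$ has the claimed value.

For the second part, by the theorem of Nemhauser and Trotter [9] it suffices to approximate vertex cover on graphs $\Gamma$ with $n'\ge2$ vertices whose minimum cover has size $\tau\ge n'/2$. Take as terminals the vertices of $\Gamma$ and $\alpha$ further vertices. Join any two terminals by an edge of cost 2. For each edge of $\Gamma$, add a non-terminal joined to both of its ends at cost 1.

In any decomposition $H$, all radii are 1 or 2, and the $\alpha$ further terminals have radius 2. A vertex of $\Gamma$ has radius 2 exactly if its region contains all adjacent non-terminals. These vertices thus form an independent set $I_H$ of $\Gamma$, and $R_\alpha(H)=n'+|I_H|$.

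Conversely, every independent set is contained in some $I_H$: assign each non-terminal to an adjacent terminal, preferring members of the set. So $R^*_\alpha=2n'-\tau$. If $R_\alpha(H)\ge\beta R_\alpha^*$, then the complement of $I_H$ is a vertex cover of size

$$2n'-R_\alpha(H)\le2(1-\beta)n'+\beta\tau\le(4-3\beta)\tau.\qquad\square$$

Weighted vertex cover has a 2-approximation [1]. The preprint [10] proves that unweighted vertex cover is NP-hard to approximate within any fixed factor below 2. Khot and Regev [7] had derived this from the Unique Games Conjecture. Since $4-3\beta<2$ for $\beta>2/3$, we obtain:

**Corollary 10.** *A decomposition with $R_\alpha(H)\ge\frac23R_\alpha^*$ can be found in polynomial time. Given the theorem of [10], for every fixed $\alpha\in\mathbb N_0$ and $\beta>2/3$ it is NP-hard to find one with $R_\alpha(H)\ge\beta R_\alpha^*$, even for edge costs 1 and 2.*

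No other result of this article depends on [10].

## 3 Bound-based preprocessing for prize-collecting Steiner tree problems

In the PCSTP, $T$ is the set of vertices with a positive rational prize $p(t)$. A tree $S\subseteq G$ need not contain all of $T$, and its cost is $C(S):=c(S)+\sum_{t\in T\setminus V_S}p(t)$.

The bounds of [14, Propositions 2 and 3] are those in (1), with the radii $\min\{p(t),r_H(t)\}$. Let $R_k^{pc}(H)$ be the sum of the $s-k$ smallest of these radii. Call a shell $(t,a,b)$ **admissible** if $b\le p(t)$. Define $\Lambda_k^{pc}$ and $\Lambda_k^{pc}(L)$ as before, using admissible shells only.

**Proposition 11.**

1. *Proposition 3 holds for every tree $S\subseteq G$ whose leaves lie in $T$, with $C(S)$ and $\Lambda_k^{pc}$ in place of $c(S)$ and $\Lambda_k$.*
2. *The number $\Lambda_k^{pc}(L_0\cup p(T))$ can be computed in polynomial time and is at least $\max_HR_k^{pc}(H)$.*
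3. *Proposition 8 holds for $\Lambda_k^{pc}$. Proposition 9 and Corollary 10 hold for $R_\alpha^{pc}$.*

*Proof.* The admissible shells with center $t$ contain $t$ and are active only below $p(t)$. So their total contribution to $\sum_\sigma z(\sigma)|\sigma|$ is at most $\int_0^{p(t)}load_z(t,\rho)\,d\rho\le p(t)$. Use this for $t\notin V_S$ and Lemma 2 for the other centers. The proof of Proposition 3 then gives the first statement.

For the second, use the packing built from $H$ in the proof of Proposition 4, with the radii $\min\{p(t),r_H(t)\}$. Its shells are admissible, and their levels lie in $L_0\cup p(T)$.

In the proof of Proposition 8, let $t_i$ maximize $\min\{p(t),d(t,\{t_1,\dots,t_{i-1}\})\}$, where the distance to the empty set is infinite. These maxima are nonincreasing in $i$. Let $\Theta>0$ be the one for $i=k+1$. Then $t_1,\dots,t_{k+1}$ have prizes and pairwise distances at least $\Theta$, which gives (10). An admissible shell active at $\rho\ge\Theta$ has a center $t$ with $p(t)>\Theta$, so $t$ is within distance $\Theta$ of $\{t_1,\dots,t_k\}$. The rounding never raises the upper level of a shell, so it preserves admissibility. The rest of that proof is unchanged.

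In the first part of the proof of Proposition 9, replace $u(t)$ and all radii by their minimum with $p(t)$, and include the prizes among the candidates for $\theta$. In the second part, set all prizes to 2. □

## 4 Conclusion and outlook

The full strength of the terminal-regions tests is available in polynomial time, although the best decomposition is hard to find. Shell packings contain every decomposition and the spanning tree bound as special cases, and they can be almost twice as strong as both. For fixed $k$ and $\varepsilon$, their value can be approximated within $1-\varepsilon$ in randomized near-linear time. For decompositions themselves, the ratio $2/3$ is achievable, and improving it would beat the factor 2 for vertex cover.

These results are theoretical. No computational experiments have been made, and the polylogarithmic factor in Proposition 8 is large. We also make no claim of dominance over tests that use reduced costs from dual ascent or from the directed cut relaxation. Since every feasible solution of (9) gives valid tests, a natural next step is to solve (9) with few levels, starting from the packing of a heuristic decomposition. It remains open whether a valid term of at least $R_k^*$, without the loss of $\varepsilon$, can be computed in near-linear time.
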